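# THE COMPUTATIONAL PRICE OF POISONING ONLINE LEARNERS BY DUPLICATION AND DELETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Models trained on live data streams can be steered by an adversary who only deletes and duplicates genuine observations. Defenders need to know how close such an adversary can come to the optimal attack with limited data and computation. The existing guarantee, for Fitted Expected-Value Iteration (FEVI), contains a linearization error that persists with unlimited data, and all of its terms grow with a concentrability coefficient. We show that this coefficient is generically exponential in the edit budget, and we give a polynomial-time attacker that needs neither concentrability nor Bellman completeness. For batch size $m$, edit budget $B$ and dimension $d$, the persistent error per step falls from order $B/m$ to order $\min\{B,d\}/m^2$ when the value functions are convex. Nonconvex value functions add a term that decreases with the computation allowed. We prove matching lower bounds for both terms, one by NP-hardness and one by an unconditional query argument.

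## 1 INTRODUCTION

Many deployed models are updated on each new batch of data. Whoever can filter or replay that data can influence the model without forging a single observation. To assess this threat, one must know how well an attacker with realistic resources can plan.

Anonymous (2026) formulates the attack as a finite-horizon Markov decision process (MDP) and proposes FEVI, which fits value functions by regression and selects edits by linearizing the Bellman objective. With $n$ batches for each of $T$ stages, Theorem 2 of that paper bounds the optimality gap by

$$
O\Big(C_{\max}T^2\sqrt{\tfrac{C_{\rm cov}\log(2TF_{\max}/\delta)}{n}}+T\sqrt{C_{\rm cov}\mathcal E_{\rm app}}+\sqrt{C_{\rm cov}}\sum_{t}\kappa^{\rm lin}_t\Big). \tag{1}
$$

Here $C_{\rm cov}$ is a concentrability coefficient, $\mathcal E_{\rm app}$ is the inherent Bellman error, and

$$\kappa_t^{\rm lin}=(1+\Lambda_{t+1})\eta_t^2G^2\min\{1,2B/m\}$$

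is the linearization error. Section 3 defines the remaining symbols. The last term of (1) survives even when the optimal value function is known exactly. We determine how much of it an efficient attacker must pay.

**Main Contributions**

- We improve all three terms of (1) with a polynomial-time attacker (Theorem 2). The coefficient $C_{\rm cov}$ disappears, the leading horizon factor becomes $T^{3/2}$, and realizability replaces completeness.
- We reduce the linearization error by a factor of order $m$ for convex value functions, and by order $m^2/d$ if also $B\asymp m$. Without convexity, we give an explicit trade-off between error and running time (Theorem 1).
- We prove that the two remaining computational terms cannot be improved by more than constant factors, over the parameter ranges stated in Theorem 3. These lower bounds concern the full optimality gap and apply to every attacker with the stated resources.

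## 2 RELATED WORKS

Zhang et al. (2020) cast online poisoning as stochastic control. Carreau et al. (2025) and Naveiro et al. (2026) study one-shot deletion and replication attacks on Bayesian inference, with methods that include rounding a continuous relaxation. The closest work is Anonymous (2026), whose model, post-decision value functions and greedy allocation we use.

The model is an MDP with exogenous inputs, so recorded inputs can be replayed under any policy (Sinclair et al., 2023). Pla et al. (2026) obtain minimax rates for such MDPs with finitely many states, and Liang et al. (2026) treat linear value functions. For general MDPs, simulator access can replace Bellman completeness under a coverage condition (Mhammedi et al., 2024). In particular, Xi & Xie (2026) obtain relative error $\epsilon$ from $\widetilde O(CH\log|\mathcal F|/\epsilon^2)$ queries, where $H$ is the effective horizon and $C$ the concentrability. Our leading statistical term has the same form without $C$, with the set of value sequences in place of $\mathcal F$. These works do not account for the cost of optimizing over an exponentially large action set, which is our main subject.

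Our tools have classical sources. The value search combines optimism and average Bellman errors (Jiang et al., 2017) with lazy shortest paths (Dellin & Srinivasa, 2016). Its analysis uses a second-order inequality familiar from Cesa-Bianchi et al. (2007). The action search uses Maurey's sampling argument (Pisier, 1981; Barman, 2015), Frank–Wolfe iterations (Jaggi, 2013), and pipage rounding with a concave potential (Ageev & Sviridenko, 2004; Harvey & Olver, 2014). Dubois-Taine & d'Aspremont (2024) also combine Frank–Wolfe with sparsification. The query lower bound hides a bump, as in Nemirovski & Yudin (1983).

## 3 METHODOLOGY

Sections 3.1 and 3.2 state the model. Section 3.3 chooses the value functions, and Section 3.4 chooses the edits.

### 3.1 MDP FORMULATION

The victim starts at $\theta_0\sim\mu$. At stage $t=0,\dots,T-1$, the attacker sees $\theta_t\in\mathbb R^d$ and a fresh batch $\mathbf z_t\sim\mathcal P^{\otimes m}$. It chooses multiplicities from

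$$
\mathcal A=\Big\{a\in\{0,\dots,L\}^m:\ \textstyle\sum_i a_i=m,\ \|a-\mathbf 1\|_1\le B\Big\}.
$$

Apart from the trivial case $\mathcal A=\{\mathbf 1\}$, we lose nothing by taking $B$ even, $2\le B\le 2m$ and $2\le L\le m$. The victim moves to $\theta_{t+1}=f_t(\theta_t,\mathbf z_t,a)$, and the attacker pays

$$
g_t=\tfrac12\|\theta_{t+1}-\theta^\dagger\|^2+\operatorname{pen}(a),\qquad \operatorname{pen}(a)=\tfrac{\lambda}{2m}\|a-\mathbf 1\|_1,\quad\lambda\ge0 .
$$

Let $J(\pi)$ be the expected total cost of a policy $\pi$, let $\pi^*$ be optimal, and let $\rho_t^\pi$ be the law of $\theta_t$. The optimal post-decision values satisfy $\bar V_T^*=0$ and $\bar V_t^*=\mathcal T_t\bar V^*_{t+1}$, where

$$
(\mathcal T_th)(\theta)=\mathbb E_{\mathbf z}\min_{a\in\mathcal A}\{g_t(\theta,\mathbf z,a)+h(f_t(\theta,\mathbf z,a))\}.
$$

### 3.2 VICTIM'S LEARNING MODEL

We retain the following hypotheses of (1).

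**Assumption 1.** *(Bounded separable updates)* The update is

$$f_t(\theta,\mathbf z,a)=\theta+\frac{\eta_t}{m}\sum_i a_i\phi(\theta,z_i),\qquad\|\phi\|\le G.$$

There are convex sets $\Theta_t$ such that $\theta_0\in\Theta_0$ and $f_t$ maps $\Theta_t$ into $\Theta_{t+1}$. On $\Theta_t$ we have $0\le g_t\le C_{\max}$.

**Assumption 2.** *(Smooth finite classes)* The attacker has classes $\mathcal F_t$ of at most $F_{\max}$ functions $\Theta_t\to[0,(T-t)C_{\max}]$, with $\mathcal F_T=\{0\}$. Every member of $\mathcal F_t$ has a $\Lambda_t$-Lipschitz gradient.

Put $\beta_t=1+\Lambda_{t+1}$. Fix $\omega_t\in[0,\beta_t]$ such that $h(x)+\frac{1+\omega_t}2\|x\|^2$ is convex for every $h\in\mathcal F_{t+1}$. This is not an additional assumption, because $\omega_t=(\Lambda_{t+1}-1)_+$ always works. If the functions are convex, or if $\Lambda_{t+1}\le1$, we take $\omega_t=0$.

Bound (1) also requires sampling laws $\nu_t$ with $d\rho_t^\pi/d\nu_t\le C_{\rm cov}$ for all policies, and it uses

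$$\mathcal E_{\rm app}=\max_t\max_{h'\in\mathcal F_{t+1}}\min_{h\in\mathcal F_t}\|h-\mathcal T_th'\|^2_{L^2(\nu_t)}.$$

We use instead the residual of the single best sequence $\mathbf h=(h_0,\dots,h_T)\in\prod_t\mathcal F_t$:

$$
\varepsilon_{\mathcal F}=\min_{\mathbf h}\sum_{t=0}^{T-1}\sup_\pi\mathbb E_{\rho_t^\pi}\big|\mathcal T_th_{t+1}-h_t\big| .
$$

It satisfies

$$
\varepsilon_{\mathcal F}\le T\sqrt{C_{\rm cov}\mathcal E_{\rm app}},\qquad 
\varepsilon_{\mathcal F}\le2\sum_t\min_{h\in\mathcal F_t}\|h-\bar V_t^*\|_\infty . \tag{2}
$$

For the first inequality, choose each $h_t$ backward as the best $L^2(\nu_t)$ approximation of $\mathcal T_th_{t+1}$ and apply Cauchy–Schwarz. The second holds because $\mathcal T_t$ is nonexpansive in the supremum norm.

### 3.3 OPTIMISTIC EXPECTED-VALUE SEARCH

View $\mathbf h$ as a path in a layered graph whose $t$-th layer is $\mathcal F_t$. Its policy $\pi^{\mathbf h}$ applies Algorithm 2 to $h_{t+1}$ at stage $t$. Set

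$$
N=nT,\quad U=TC_{\max},\quad \ell=\log(4F_{\max}/\delta),\quad \alpha=\frac1U\min\Big\{\frac12,\sqrt{\frac{T\ell}n}\Big\},\quad \Phi(x)=x-\alpha x^2 .
$$

The training data are clean batches $\mathbf Z_1,\dots,\mathbf Z_{N+T-1}$ and $n$ independent draws from $\mu$. For $i\le N$, *window* $i$ is the episode that starts at draw number $\lceil i/T\rceil$ and receives $\mathbf Z_{i+t}$ at stage $t$. Running $\pi^{\mathbf h}$ on this window gives states $\theta_t^i$ and costs $g_t^i$. Define

$$
M_t^i=\sum_{s<t}g_s^i+h_t(\theta_t^i)\in[0,U],\qquad
X_t(\mathbf h)=\frac1N\sum_{i=1}^N\big[\Phi(M_{t+1}^i)-\Phi(M_t^i)\big]\in[-U,U].
$$

These increments telescope over $t$, and the concavity of $\Phi$ absorbs their sampling noise.

**Algorithm 1** (Optimistic Expected-Value Search)

1. Give every edge the weight $w_t(h,h')=-U$.
2. Find a path minimizing $\operatorname{len}(\mathbf h)=\frac1N\sum_i\Phi(h_0(\theta_0^i))+\sum_tw_t(h_t,h_{t+1})$.
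3. Compute all $X_t(\mathbf h)$. If $X_t(\mathbf h)\le w_t(h_t,h_{t+1})+U/N$ for every $t$, return $\widehat\pi=\pi^{\mathbf h}$.
4. Otherwise replace each $w_t(h_t,h_{t+1})$ by its maximum with $X_t(\mathbf h)$, and go to step 2.

### 3.4 RELAXATION OF THE COMBINATORIAL ACTION SPACE

Fix $t,\theta,\mathbf z$ and $h\in\mathcal F_{t+1}$, and drop the index $t$. Write

$$v_i=\tfrac\eta m\phi(\theta,z_i),\qquad \gamma=\tfrac{\eta G}m,\qquad x(a)=\theta+\textstyle\sum_ia_iv_i,$$

so that $\|v_i\|\le\gamma$. The objective is

$$
F(a)=\psi(x(a))+\operatorname{pen}(a),\qquad \psi(x)=\tfrac12\|x-\theta^\dagger\|^2+h(x).
$$

A linear function of $a$ plus $\operatorname{pen}(a)$ can be minimized exactly over $\mathcal A$ by greedy allocation. For each $r\le B/2$, delete the $r$ samples with the largest coefficients. Give $r$ extra copies to the other samples in increasing order of coefficient, at most $L-1$ each. Keep the best feasible outcome. This is optimal because an action with $r$ deletions has $\|a-\mathbf 1\|_1=2r$, and rearranging its entries preserves feasibility.

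To handle nonconvexity, we guess the optimal next parameter. Fix an integer $1\le q\le B$ and a prime $p\in[Lm,2Lm]$, and put $k=\lceil qp/B\rceil$. List each $-v_i$ once and each $v_i$ exactly $L-1$ times, and pad the list with zeros to obtain $(u_j)_{j\in\mathbb Z_p}$. The guesses are

$$
\mathcal N=\Big\{x(\mathbf 1)+\frac pk\sum_{j\in I}u_{r+sj}:\ r,s\in\mathbb Z_p,\ I\subseteq\{0,\dots,k-1\},\ |I|\le4q\Big\}.
$$

**Algorithm 2** (Relax-and-Round Allocation)

Carry out steps 1–3 for each $c\in\mathcal N$, or only for $c=0$ if $\omega=0$. Return the resulting action with the smallest $F$. All choices follow fixed deterministic rules.

1. *Relax.* Put $\psi_c(x)=\psi(x)+\frac\omega2\|x-c\|^2$ and $a^0=\mathbf 1$. For $j=0,\dots,16B^2-1$, set
$$b^j\in\arg\min_{b\in\mathcal A}\big\{\langle\nabla\psi_c(x(a^j)),x(b)\rangle+\operatorname{pen}(b)\big\},\qquad a^{j+1}=a^j+\tfrac2{j+2}(b^j-a^j).$$
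Let $a$ be the last iterate.
2. *Sparsify.* While $a$ has more than $d+2$ fractional coordinates, find $\xi\ne0$ supported on them with
$$\textstyle\sum_i\xi_iv_i=0,\qquad\sum_i\xi_i=0,\qquad\sum_i\operatorname{sign}(a_i-1)\xi_i=0.$$
Move along $\xi$ until another coordinate becomes an integer.
3. *Round.* While $a$ is not integral, choose two fractional coordinates, on the same side of $1$ if possible. Transfer mass between them until one becomes an integer. Of the two directions, take the one with the smaller final value of
$$P(a)=F(a)+\beta\gamma^2\textstyle\sum_i\{a_i\}(1-\{a_i\}),$$
where $\{\cdot\}$ denotes the fractional part.

## 4 THEORETICAL ANALYSIS

We first bound the error of one decision, then the optimality gap, and then show that the computational terms are unavoidable. Write

$$K=2eLm/B.$$

In upper bounds, an arithmetic operation or an evaluation of $\phi$, $h$ or $\nabla h$ counts as one operation.

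**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 returns $\widehat a\in\mathcal A$ with*

$$
F(\widehat a)-\min_{a\in\mathcal A}F(a)\le\kappa_t(q):=\frac{\eta_t^2G^2}{m^2}\Big(2\beta_t\min\{B,d\}+\omega_t\frac{B^2}{q}\Big).
$$

*It uses $\operatorname{poly}(m,d)K^{4q}$ operations, of which $O(m^6K^{4q})$ are evaluations. If $\omega_t=0$, the factor $K^{4q}$ is absent.*

*Proof.* Appendix A.1. □

**Theorem 2.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
J(\widehat\pi)-J(\pi^*)\le4C_{\max}T^{3/2}\sqrt{\frac\ell n}+\frac{C_{\max}T^3\ell}{n}+3\varepsilon_{\mathcal F}+\sum_{t=0}^{T-1}\kappa_t(q).
$$

*It uses fewer than $(n+1)T$ batches and at most $2nT^2F_{\max}^2+1$ rounds. Each round makes one shortest-path computation and $nT^2$ calls to Algorithm 2.*

*Proof.* Appendix A.2. □

We compare this with (1) term by term. Bound (1) is informative only when $n\gtrsim T^2\ell$. In that range, our first two terms are at most of order $C_{\max}T^2\sqrt{\ell/n}$, and they are of order $C_{\max}T^{3/2}\sqrt{\ell/n}$ once $n\ge T^3\ell$. By (2), our third term is at most of the order of the second term of (1), and it vanishes under realizability. Finally, since $\min\{m^2,2Bm\}\ge Bm/2$,

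$$
\frac{\kappa_t(q)}{\kappa_t^{\rm lin}}\le\frac{4\min\{B,d\}}{Bm}+\frac{\omega_t}{\beta_t}\cdot\frac{2B}{qm}.
$$

The ratio is at most $4/m$ when $\omega_t=0$. In general, $q=\min\{B,\lceil\log m/\log K\rceil\}$ gives polynomial time and, for fixed $L$, a ratio of $O(1/\log m)$ uniformly in $B$.

Removing $C_{\rm cov}$ is an exponential gain on typical instances. The next argument counts cumulative reachability, in the sense of Xie et al. (2023).

**Proposition 1.** *If $T\ge2$, then for every choice of sampling laws,*

$$C_{\rm cov}\ge\mathbb E\,\big|\{f_0(\theta_0,\mathbf z_0,a):a\in\mathcal A\}\big|.$$

*In particular, suppose that $\eta_0>0$, that $B\le m$, and that $\phi(\theta,z)$ has an atomless law for $\mu$-almost every $\theta$. Then $C_{\rm cov}\ge|\mathcal A|\ge\binom m{B/2}$.*

*Proof.* Appendix A.3. □

Our lower bounds use instances satisfying Assumptions 1 and 2 with $\eta_t=1$, $G=2$, $\lambda=0$ and $B\le m$. The attacker may be randomized and is told $\mathcal P$ and $\mu$.

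**Theorem 3.** *There are absolute constants $c,\Lambda_0>0$ for which the following hold.*

*(a) Let $m,B,d,L,T$ be polynomially bounded, polynomial-time computable functions of an even integer $s$, with $\min\{B,d\}=s$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time attacker has expected optimality gap at most*

$$c\,T\min\{B,d\}/m^2$$

*on all instances for all large $s$. This holds already for SGD on the loss $\frac12\|\theta-z\|^2$, with $\Lambda_t=\omega_t=0$, polynomial $F_{\max}$, and $\varepsilon_{\mathcal F}\le T/m^3$.*

*(b) Let $T\ge2$ and $\Lambda\ge\Lambda_0$, and let $q$ be an integer with $1\le q\le cB/(L\log m)$. Suppose that an attacker accesses $\phi$ and the classes $\mathcal F_t$ through at most $Q$ value or derivative queries in total, where $Q+T\le\frac14K^{q/2}$. Then, regardless of its running time, its expected gap is at least*

$$c\,T\Lambda B^2/(qm^2)$$

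*on some instance with $d\le m$, $\Lambda$-smooth classes, and $\mathcal F_t=\{\bar V_t^*\}$.*

*Proof.* Appendices A.4 and A.5. □

Part (a) matches the first term of $\kappa_t(q)$ for bounded smoothness. Part (b) matches the second, including the base $K$ in the running time.

To make the latter explicit, consider instances with $\mathcal F_t=\{\bar V_t^*\}$ and the normalization of part (b). No training is needed, and Theorem 2 with $n\to\infty$ bounds the gap by $\sum_t\kappa_t(q)$. Suppose that

$$C'\log(mT)\le\log Q\le c'B\log K/(L\log m)$$

for suitable absolute constants $C',c'$. Take $q=\lfloor\log Q/(8\log K)\rfloor$ in Theorem 1 and $q=\lceil4\log Q/\log K\rceil$ in Theorem 3(b). The best worst-case gap achievable with $Q$ queries is then

$$
\Theta\Big(T\Lambda\,\frac{B^2}{m^2}\cdot\frac{\log(2eLm/B)}{\log Q}\Big). \tag{3}
$$

## 5 EXAMPLES

Two exact calculations illustrate the improvements. We report no numerical experiments.

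### 5.1 EXAMPLE: MEAN ESTIMATION

FEVI can actually incur its linearization error. Let $z$ be uniform on $\{-1,1\}$, and take $\phi(\theta,z)=z-\theta$, $\eta_t=1$, $\theta_0=1$, $\theta^\dagger=0$, $\lambda=0$ and $L=2$. Let $m\equiv1\pmod4$ and $B=(m-1)/2$. The functions $\bar V_t^*$ are constant, and we supply them to both attackers.

FEVI minimizes $\theta_t\theta_{t+1}$, and $\theta_t\ne0$ because $m$ is odd. Whenever the batch mean satisfies $|\bar z|\le\frac12$, it therefore produces $\theta_{t+1}=\bar z-\operatorname{sign}(\theta_t)B/m$. By symmetry and Chebyshev's inequality,

$$\mathbb E\theta_{t+1}^2\ge(1-4/m)B^2/m^2.$$

Making no edits gives $\mathbb E\theta_{t+1}^2=1/m$. Thus FEVI has gap at least $(\frac18-o(1))T$, while our attacker has gap at most $8T/m^2$.

### 5.2 EXAMPLE: LINEAR AND LOGISTIC REGRESSION

The simulations of Anonymous (2026) use Gaussian features with $m=B=T=10$ and $L=2$. The per-sample gradients have atomless laws, and this remains true if the data are conditioned to be bounded. Proposition 1 gives $C_{\rm cov}\ge|\mathcal A|=8953$, the coefficient of $x^{10}$ in $(1+x+x^2)^{10}$. Even at this batch size, $\sqrt{C_{\rm cov}}$ multiplies each term of (1) by more than $94$.

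## 6 CONCLUSION

We gave an efficient deletion-and-duplication attacker whose guarantee needs neither concentrability nor Bellman completeness. Its computational error has a rounding part and a nonconvexity part, and each has a matching lower bound.

Several limitations remain. We do not prove that the statistical terms are optimal in $T$. Training is polynomial in $F_{\max}$, as exhaustive regression over a finite class is, and so it is not directly practical for neural networks. The hard victim in Theorem 3(b) satisfies Assumption 1 but is not a standard regression model. Whether particular losses allow an error below (3) is left open.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

The case $\gamma=0$ is immediate, so assume $\gamma>0$. Let $a^*$ minimize $F$ over $\mathcal A$, and put

$$\mathcal W=\{a\in[0,L]^m:\textstyle\sum_ia_i=m,\ \|a-\mathbf 1\|_1\le B\}.$$

**Feasibility.** A non-integral $a\in\mathcal W$ has at least two fractional coordinates, since its sum is an integer. Consider the segment through $a$ whose endpoints are the two outcomes in step 3.

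If the chosen coordinates lie on the same side of $1$, then $\|a-\mathbf 1\|_1$ is constant on this segment. Otherwise they are the only fractional coordinates, and exactly one exceeds $1$. In that case $\sum_i(a_i-1)_+=\frac12\|a-\mathbf 1\|_1$ never exceeds the ceiling of its current value, which is at most the integer $B/2$.

Thus the segment lies in $\mathcal W$, and both endpoints have fewer fractional coordinates than $a$. By induction, $\mathcal W=\operatorname{conv}\mathcal A$. In particular, $x(\mathcal W)\subseteq\Theta_{t+1}$, so $F$ is defined on $\mathcal W$.

**A good guess exists.** There is $S\subseteq\mathbb Z_p$ with $|S|\le B$ and $x(a^*)=x(\mathbf 1)+\sum_{j\in S}u_j$. Since $q\le B\le p$, we have $k\le p$ and $qp/B\le k\le2qp/B$.

Choose $r,s$ independently and uniformly from $\mathbb Z_p$. The indices $r+sj$, for $0\le j<k$, are uniform and pairwise independent. Put

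$$I=\{j:r+sj\in S\},\qquad c=x(\mathbf 1)+\frac pk\sum_{j\in I}u_{r+sj}.$$

Then $\mathbb Ec=x(a^*)$, and

$$
\mathbb E|I|\le\frac{kB}p\le2q,\qquad
\mathbb E\|c-x(a^*)\|^2\le\frac{p^2}{k^2}\cdot k\cdot\frac{B\gamma^2}p\le\frac{B^2\gamma^2}q .
$$

The nonnegative variables $|I|/(2q)$ and $q\|c-x(a^*)\|^2/(B^2\gamma^2)$ have total expectation at most $2$. For some $(r,s)$, both are therefore at most $2$. This gives $c\in\mathcal N$ with

$$
\tfrac\omega2\|c-x(a^*)\|^2\le\omega B^2\gamma^2/q. \tag{4}
$$

If $\omega=0$, any $c$ satisfies (4). We follow the algorithm for such a $c$.

**Relaxation.** Put $F_c(a)=\psi_c(x(a))+\operatorname{pen}(a)$ and $s_j=2/(j+2)$. The function $\psi_c$ is convex and $2\beta$-smooth, and $x(\mathcal W)$ has diameter at most $2B\gamma$. Smoothness and the convexity of $\operatorname{pen}$ give

$$
F_c(a^{j+1})\le F_c(a^j)+s_j\big[\langle\nabla\psi_c(x(a^j)),x(b^j)-x(a^j)\rangle+\operatorname{pen}(b^j)-\operatorname{pen}(a^j)\big]+4\beta B^2\gamma^2s_j^2 .
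$$

Replacing $b^j$ by $a^*$ can only increase the bracket. By convexity of $\psi_c$, the bracket is then at most $F_c(a^*)-F_c(a^j)$. Hence $D_j=F_c(a^j)-F_c(a^*)$ satisfies

$$D_{j+1}\le(1-s_j)D_j+4\beta B^2\gamma^2s_j^2.$$

Since $s_0=1$ and $(j+1)(j+3)\le(j+2)^2$, induction gives $D_j\le16\beta B^2\gamma^2/(j+2)$ for $j\ge1$. Using $F\le F_c$ and (4), the last iterate satisfies

$$
F(a)\le F(a^*)+\omega B^2\gamma^2/q+\beta\gamma^2. \tag{5}
$$

**Sparsification.** Step 2 imposes $d+2$ homogeneous equations on more than $d+2$ variables, so $\xi$ exists. No coordinate crosses an integer during the move. Therefore $x(a)$, $\sum_ia_i$ and $\|a-\mathbf 1\|_1$ are unchanged, which preserves feasibility and (5).

We have $\{a_i\}(1-\{a_i\})\le\min\{\frac14,|a_i-1|\}$. At the end of step 2, it follows that

$$
P(a)-F(a)\le\beta\gamma^2\min\{B,(d+2)/4\}\le\beta\gamma^2\min\{B,d\}. \tag{6}
$$

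**Rounding.** Write a segment in step 3 as $a+s(\mathbf e_i-\mathbf e_j)$. On it, the penalty is affine in $s$. Since $\psi$ is $\beta$-smooth and $\|v_i-v_j\|\le2\gamma$, the function $F-2\beta\gamma^2s^2$ is concave in $s$. The function $P-F$ is quadratic in $s$ with leading coefficient $-2\beta\gamma^2$.

Thus $P$ is concave on the segment, and the better endpoint does not increase it. At an integral point, $P=F$. Combining (5) and (6) proves the error bound.

**Running time.** The integer $k'=\lfloor4qp/B\rfloor$ is at least $\max\{k,4q\}$. Therefore

$$
|\mathcal N|\le p^2\sum_{j\le4q}\binom{k'}j\le p^2\Big(\frac{ek'}{4q}\Big)^{4q}\le4m^4K^{4q}.
$$

Each guess requires $16B^2$ greedy allocations, at most $m$ linear systems and at most $m$ rounding moves. These use $O(m^2)$ evaluations. □

### A.2 PROOF OF THEOREM 2

Every nonfinal round raises some weight by more than $U/N$. There are at most $TF_{\max}^2$ weights, all in $[-U,U]$. This proves the bound on the number of rounds.

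Put $\Gamma=T\ell>1$. If $n<4\Gamma$, the claimed error bound exceeds $U$ and is trivial. Assume $n\ge4\Gamma$, so that $\alpha=\sqrt{\Gamma/n}/U\le1/(2U)$.

**Lemma 1.** *Let $W_i\in[0,1]$ be a fixed measurable function of window $i$, with mean $w$, and let $\bar W=N^{-1}\sum_iW_i$. Each of the inequalities*

$$\bar W\le w+\sqrt{\Gamma/(2n)},\qquad \bar W\ge w-\sqrt{\Gamma/(2n)},\qquad \bar W\le2w+\Gamma/n$$

*fails with probability at most $e^{-\Gamma}$.*

*Proof.* We use the averaging argument of Hoeffding (1963). Each residue class modulo $T$ consists of $n$ independent windows, and $\bar W$ is the average of the $T$ class means. Jensen's inequality gives $\mathbb Ee^{sn\bar W}\le(\mathbb Ee^{sW_1})^n$ for every real $s$.

For the first two claims, use $\mathbb Ee^{s(W_1-w)}\le e^{s^2/8}$. For the third, use $\mathbb Ee^{W_1}\le1+(e-1)w\le e^{2w}$. Markov's inequality finishes each case. □

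Let $\mathbf h^\circ$ attain $\varepsilon_{\mathcal F}$. Write

$$\Delta_t=\mathcal T_th^\circ_{t+1}-h_t^\circ,\qquad \epsilon_t=\sup_\pi\mathbb E_{\rho_t^\pi}|\Delta_t|,$$

so that $\sum_t\epsilon_t=\varepsilon_{\mathcal F}$ and $|\Delta_t|\le U$. Under $\pi^*$,

$$h_t^\circ(\theta_t)\le\mathbb E[g_t+h_{t+1}^\circ(\theta_{t+1})\mid\theta_t]+|\Delta_t(\theta_t)|.$$

Taking expectations and summing gives

$$
\mathbb E_\mu h_0^\circ\le J(\pi^*)+\varepsilon_{\mathcal F}. \tag{7}
$$

**Edges of $\mathbf h^\circ$ remain light.** Fix $t$ and a path $\mathbf h$ with $(h_t,h_{t+1})=(h_t^\circ,h_{t+1}^\circ)$. Let $\mathcal G_i$ be generated by all initial draws and by $\mathbf Z_1,\dots,\mathbf Z_{i+t}$. Then $\theta_t^i$ and $M_t^i$ are $\mathcal G_{i-1}$-measurable, while $\mathbf Z_{i+t}$ is independent of $\mathcal G_{i-1}$.

The increment $D_i=M_{t+1}^i-M_t^i\in[-U,U]$ is $\mathcal G_i$-measurable. Theorem 1 gives

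$$\mathbb E[D_i\mid\mathcal G_{i-1}]\le|\Delta_t(\theta_t^i)|+\kappa_t(q).$$

With $c_i=1-2\alpha M_t^i\in[0,1]$, we have

$$Y_i:=\Phi(M_{t+1}^i)-\Phi(M_t^i)=c_iD_i-\alpha D_i^2.$$

Put $u=\alpha c_iD_i\in[-\frac12,\frac12]$. Then $e^{\alpha Y_i}\le e^{u-u^2}\le1+u$, and consequently

$$\mathbb E[e^{\alpha Y_i}\mid\mathcal G_{i-1}]\le\exp\big(\alpha|\Delta_t(\theta_t^i)|+\alpha\kappa_t(q)\big).$$

Thus $\exp\big(\alpha\sum_{i\le j}[Y_i-|\Delta_t(\theta_t^i)|-\kappa_t(q)]\big)$ is a supermartingale in $j$. Apply Markov's inequality to it, and apply the third part of Lemma 1 to $|\Delta_t(\theta_t^i)|/U$. With probability at least $1-2e^{-\Gamma}$,

$$
X_t(\mathbf h)\le\kappa_t(q)+2\epsilon_t+\frac{U\Gamma}n+\frac\Gamma{\alpha N}. \tag{8}
$$

Lemma 1 also gives each of the following with failure probability at most $e^{-\Gamma}$, the first for any fixed path:

$$
J(\pi^{\mathbf h})\le\frac1N\sum_iM_T^i+U\sqrt{\frac\Gamma{2n}},\qquad
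\frac1N\sum_ih_0^\circ(\theta_0^i)\le\mathbb E_\mu h_0^\circ+U\sqrt{\frac\Gamma{2n}}. \tag{9}
$$

There are at most $F_{\max}^T$ paths. Hence (8) and (9) hold for all relevant stages and paths, except with probability

$$(2T+2)F_{\max}^Te^{-\Gamma}\le(4F_{\max})^Te^{-T\ell}\le\delta.$$

We work on this event. At any time, the weight of an edge of $\mathbf h^\circ$ is either $-U$ or $X_t(\mathbf h)$ for a path through that edge. Using $\Phi(x)\le x$ and (7)–(9), we obtain in every round

$$
\operatorname{len}(\mathbf h^\circ)\le J(\pi^*)+3\varepsilon_{\mathcal F}+\sum_t\kappa_t(q)+U\sqrt{\frac\Gamma{2n}}+\frac{TU\Gamma}n+\frac\Gamma{\alpha n}. \tag{10}
$$

**The returned path is good.** For the returned path $\widehat{\mathbf h}$, telescoping and the stopping rule give

$$\frac1N\sum_i\Phi(M_T^i)\le\operatorname{len}(\widehat{\mathbf h})+\frac Un\le\operatorname{len}(\mathbf h^\circ)+\frac Un.$$

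Since $x\le\Phi(x)+\alpha U^2$ on $[0,U]$, (9) and (10) yield

$$
J(\widehat\pi)-J(\pi^*)\le3\varepsilon_{\mathcal F}+\sum_t\kappa_t(q)+\frac{TU\Gamma}n+\Big(U\sqrt{\frac{2\Gamma}n}+\alpha U^2+\frac\Gamma{\alpha n}+\frac Un\Big).
$$

The parenthesis is at most $(\sqrt2+2+\frac12)U\sqrt{\Gamma/n}\le4U\sqrt{\Gamma/n}$. Substituting $U=TC_{\max}$ and $\Gamma=T\ell$ proves the theorem. □

### A.3 PROOF OF PROPOSITION 1

Let $\mathcal X=\{f_0(\theta_0,\mathbf z_0,a):a\in\mathcal A\}$. Partition $\mathbb R^d$ into dyadic cubes $E_j$. Let $\pi_j$ choose an action leading into $E_j$ whenever one exists. Then

$$\mathbb P(\mathcal X\cap E_j\ne\emptyset)=\rho_1^{\pi_j}(E_j)\le C_{\rm cov}\nu_1(E_j).$$

Summing over $j$ shows that the expected number of cubes meeting $\mathcal X$ is at most $C_{\rm cov}$. Refining the partition and using monotone convergence gives $\mathbb E|\mathcal X|\le C_{\rm cov}$.

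Now assume atomless laws, and let $a_i\ne a_i'$. Conditionally on $\theta_0$ and the other samples, the two successors coincide for only one value of $\phi(\theta_0,z_i)$. Hence $|\mathcal X|=|\mathcal A|$ almost surely. Finally, if $B\le m$, any $B/2$ samples can be deleted while $B/2$ others are doubled. □

### A.4 PROOF OF THEOREM 3(a)

We use the APX-hardness theorem of Alimonti & Kann (1997): for some $\epsilon_0>0$, approximating Max-Cut within a factor $1-\epsilon_0$ is NP-hard on graphs of maximum degree three.

Take such a graph with $r$ vertices, after discarding isolated vertices and isolated edges. It has between $r/2$ and $3r/2$ edges, so its maximum cut has size at least $r/4$. Let $u^*$ be the minimum number of uncut edges. We may assume that $r$ is large.

**The instance.** Fix a positive integer $\tau$ with $3e^{-\tau}\le\epsilon_0/32$, and take $s=4\tau r$. Assign a coordinate of $\mathbb R^d$ to each edge, and put

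$$\xi_v=\tfrac12\sum_{e\ni v}\mathbf e_e,\qquad\theta^\dagger=\frac1{2m}\sum_e\mathbf e_e .$$

The vectors $\xi_v$ are distinct and nonzero. A sample equals each $\xi_v$ with probability $\tau/m$, and equals $0$ otherwise. Take $\phi(\theta,z)=z-\theta$, $\theta_0=0$, and the unit ball as every $\Theta_t$. Then $G=C_{\max}=2$ are valid.

The next parameter is the mean of the edited batch, so the optimal expected cost is the same at every stage and state. Let $\mathcal F_t$ consist of the constants $(T-t)j/m^3$ for integers $0\le j\le2m^3$. These classes are computable in polynomial time, and $\varepsilon_{\mathcal F}\le T/m^3$.

If the edited batch contains $n_v$ copies of $\xi_v$, the stage cost is

$$\frac1{8m^2}\sum_{uv\text{ an edge}}(n_u+n_v-1)^2 .$$

The sum is at least the number of edges left uncut by $\{v:n_v\ge1\}$. Equality holds when every $n_v\in\{0,1\}$.

**The optimal cost.** Fix one side $S$ of a maximum cut. By Chernoff's bound, a batch has at most $2\tau r\le B/2\le m/2$ nonzero samples, except with probability $e^{-\tau r/3}$.

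On this event, keep one copy of each present $\xi_v$ with $v\in S$, delete all other nonzero samples, and double equally many zero samples. This action is feasible. Each vertex is absent with probability at most $e^{-\tau}$, and its absence affects at most three edges. Since $m$ is polynomial in $r$,

$$
J(\pi^*)\le\frac T{8m^2}\big(u^*+3re^{-\tau}+16m^2e^{-\tau r/3}\big)\le\frac T{8m^2}\Big(u^*+\frac{\epsilon_0r}{16}\Big).
$$

**The reduction.** Suppose that an attacker has expected gap at most $cTs/m^2$, where $c\le\epsilon_0/(512\tau)$. Simulate it, and take the best of the $T$ cuts $\{v:n_v\ge1\}$ that it produces. The number of uncut edges exceeds $u^*$ by a nonnegative amount whose expectation is at most

$$\epsilon_0r/16+32c\tau r\le\epsilon_0r/8.$$

With probability at least $\frac12$, the excess is at most $\epsilon_0r/4$, and the cut is a $(1-\epsilon_0)$-approximation. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

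### A.5 PROOF OF THEOREM 3(b)

**The data.** Put

$$R=\lfloor24Lm/B\rfloor\ge4K,\qquad \tau=\frac B{24Lq}.$$

If $c$ is small enough, then $\tau\ge1200\log m$. Arrange $qR$ coordinates in $q$ rows and $R$ columns. A sample equals each of these basis vectors with probability $\tau/m$, and equals $0$ otherwise. This is valid because $qR\tau\le m$, which also gives $qR+1\le m$.

Call a batch *regular* if every basis vector occurs between $0.9\tau$ and $1.1\tau$ times. By Chernoff's bound, a batch is irregular with probability at most $2me^{-\tau/300}\le m^{-2}$.

**The hidden region.** A word $\sigma\in\{1,\dots,R\}^q$ selects a set $S_\sigma$ containing one coordinate from each row. A Hamming ball of radius $q/2$ contains at most $2^qR^{q/2}$ words. Greedy selection therefore gives a set $\mathcal C$ of at least $(R/4)^{q/2}\ge K^{q/2}$ words with pairwise distances greater than $q/2$. Define

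$$
\mathcal B_\sigma=\{x:\ x_j\ge0.9L\tau/m\text{ for }j\in S_\sigma,\quad x_j\le1.1\tau/m\text{ for }j\notin S_\sigma\},
$$

$$\Delta=(0.9L-1.1)\frac\tau m\ge\frac B{72qm},\qquad r=\frac{\sqrt q\,\Delta}2 .$$

For distinct words in $\mathcal C$, the sets $S_\sigma$ differ in at least $q$ coordinates. The corresponding boxes are thus at distance at least $2r$. The sets $O_\sigma=\{x:\operatorname{dist}(x,\mathcal B_\sigma)<r\}$ are pairwise disjoint, and none contains $0$. Put

$$
b_\sigma(x)=\frac\Lambda{8r^2}\big(r^2-\operatorname{dist}(x,\mathcal B_\sigma)^2\big)_+^2,\qquad A=\frac{\Lambda r^2}8\ge\frac{\Lambda B^2}{32\cdot72^2\,qm^2}.
$$

Then $0\le b_\sigma\le A$, and $b_\sigma=A$ on $\mathcal B_\sigma$. Outside $O_\sigma$, both $b_\sigma$ and its gradient vanish.

Let $w$ be $x$ minus its projection onto the convex set $\mathcal B_\sigma$. The map $x\mapsto w$ is $1$-Lipschitz, and

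$$\nabla b_\sigma(x)=-\frac\Lambda{2r^2}(r^2-\|w\|^2)_+w.$$

Inside the ball $\|w\|<r$, the map $w\mapsto(r^2-\|w\|^2)_+w$ has Jacobian $(r^2-\|w\|^2)I-2ww^\top$, of norm at most $2r^2$. The map is continuous and vanishes outside that ball. Hence $b_\sigma$ is $\Lambda$-smooth.

**The victim.** Let $\theta=(x,y)$ range over $\{x\ge0:\sum_jx_j\le1\}\times[-1,0]$. Put $W=2A+2$ and

$$
Y(x)=\sqrt{W^2-2b_\sigma(x)}-W\in[-1,0],\qquad\phi(\theta,z)=(z-x,\ Y(x)-y).
$$

Take $\theta_0=0$ and $\theta^\dagger=(0,-W)$. We have $\|\phi\|\le2$. The updates are $x_{t+1}=\frac1m\sum_ia_iz_{t,i}$ and $y_{t+1}=Y(x_t)$, so they preserve the domain, and

$$
g_t=\tfrac12\|x_{t+1}\|^2+\tfrac12W^2-b_\sigma(x_t). \tag{11}
$$

Backward induction gives $\bar V_t^*(x,y)=c_t-b_\sigma(x)$ for $t<T$. The constants $c_t$ do not depend on $\sigma$, because the data law is invariant under permutations within rows. Assumptions 1 and 2 hold with $\mathcal F_t=\{\bar V_t^*\}$ and $C_{\max}=(1+W^2)/2$.

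**An informed policy.** On a regular batch, give multiplicity $L$ to every sample whose coordinate lies in $S_\sigma$. This adds at most $1.1(L-1)q\tau\le B/2$ copies. Delete equally many other samples, which is possible because $1.1Lq\tau\le m$. The result lies in $\mathcal B_\sigma$. Making no edits on irregular batches, this policy has

$$\mathbb E\sum_{t<T}b_\sigma(x_t)\ge\tfrac34(T-1)A.$$

**An attacker with few queries.** Run the attacker with $b_\sigma$ replaced by zero, keeping $W$ and the constants $c_t$. Its queries and the states $x_0,\dots,x_{T-1}$ involve at most $Q+T$ values of $x$. Since the sets $O_\sigma$ are disjoint, some $\sigma\in\mathcal C$ is hit with probability at most $(Q+T)/|\mathcal C|\le\frac14$.

Couple this run with the run on instance $\sigma$, using the same batches and random choices. If $O_\sigma$ is not hit, all answers and observations agree, and $b_\sigma(x_t)=0$ for all $t<T$. On instance $\sigma$, the attacker therefore has

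$$\mathbb E\sum_{t<T}b_\sigma(x_t)\le\tfrac14(T-1)A.$$

**Comparison.** On a regular batch, any two actions give vectors $x,x'$ with coordinates at most $1.1L\tau/m$ and with $\|x-x'\|_1\le2B/m$. Thus

$$\tfrac12\big|\|x\|^2-\|x'\|^2\big|\le\frac{2.2BL\tau}{m^2}\le\frac{B^2}{2qm^2}.$$

On an irregular batch, this difference is at most $\frac12$. Since $q\le B$, the expected difference per stage is at most $B^2/(qm^2)$.

Comparing the attacker with the informed policy in (11), its gap is at least

$$
\tfrac12(T-1)A-\frac{TB^2}{qm^2}\ge\frac{TA}4-\frac{TB^2}{qm^2}\ge\frac{TA}8
$$

whenever $\Lambda\ge\Lambda_0:=256\cdot72^2$. The lower bound on $A$ completes the proof. □
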